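# One Phase of Algorithm AFFINE Is as Hard as PosSLP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Algorithm AFFINE of Bárász and Vempala goes from one vertex of an $n$-dimensional polytope to the next in at most $n$ straight moves. We ask how hard it is to compute that next vertex on a Turing machine. For the centroid rule, the problem is polynomial-time equivalent to PosSLP, the problem of deciding whether an integer given by an arithmetic circuit is positive. Hardness holds for every way of breaking ties, and already for deformed products of intervals arbitrarily close to the unit cube. On deformed products of intervals, the exact iterates can also need $2^{\Omega(n)}$ bits. For the random rule with least-index tie-breaking, in contrast, the next vertex on any nondegenerate polytope can be sampled in polynomial time, up to exponentially small error in total variation.

**Keywords:** Linear Programming, Affine-invariant Algorithms, Bit Complexity, PosSLP, Deformed Products

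## 1 Introduction

A strongly polynomial algorithm has two obligations [GLS88]. Its number of arithmetic operations must be polynomial in the number of input entries, and the numbers it produces must have polynomial length. The second obligation can take real work, from Gaussian elimination [Edm67] to interior point methods for programs with two nonzeros per column [DKNOV24]. The simplex method meets it easily, because each of its iterates is the solution of $n$ input equations.

Bárász and Vempala [BV10] proposed an algorithm for linear programming that leaves the edges of the polytope. Their Algorithm AFFINE follows a combination of the improving rays until it meets a facet, does the same inside that facet, and reaches a new vertex after at most $n$ moves. We call this a *phase*. The combination has either equal weights (CENTROID) or random weights (RANDOM). They prove that both versions use polynomially many arithmetic operations on deformed products [AZ99] of intervals and polygons, a class that contains the classical bad examples for simplex. The question they leave open is the number of phases in general.

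What does a single phase cost? It begins and ends at vertices, which have short descriptions, but nothing controls the points in between. One might still hope to find the final vertex by rounding, or by some unrelated calculation. To our knowledge, this question has not been studied. It is not answered by faster algorithms for linear programming, including the strongly polynomial ones announced recently (see [SP26]), since a phase need not end at the optimum.

Our main result is that one phase of CENTROID can evaluate an arbitrary arithmetic circuit. Computing the vertex it reaches is equivalent to PosSLP, a problem introduced by Allender et al. [ABKM09] to capture polynomial time with unit-cost exact arithmetic. PosSLP lies in the counting hierarchy, and comparing sums of square roots reduces to it [ABKM09]. As far as we know, it has not been placed in NP. Our hard instances are deformed products of intervals, so they belong to the class analyzed in [BV10]. On this class we also show, unconditionally, that the exact iterates can have exponential length. The operation count of [BV10] is unaffected, but CENTROID in exact rational arithmetic is not a polynomial-time algorithm even there.

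Is RANDOM equally hard? It is not, unless PosSLP has a polynomial-time randomized algorithm. We show that polynomially many bits of precision reproduce a phase of RANDOM with high probability. The same holds if the weights of CENTROID are given an exponentially small random perturbation.

The closest earlier results concern prediction of the simplex method, which is NP-hard or PSPACE-complete for certain pivot rules [APR14, DS19, FS15]. Those reductions use exponentially long runs, whereas ours is decided within $n/2$ moves. PosSLP-hardness is known for semidefinite programming [TV08] and recursive Markov chains [EY09], where the input itself has nonlinear constraints. Here the input is linear, and all multiplications come from the algorithm's ratio test. The positive result uses an idea from smoothed analysis [ST04, BeV06]: random data rarely produce close decisions.

## 2 Algorithm AFFINE

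Let $P=\{x\in\mathbb R^n: a_j\cdot x\le b_j,\ j=1,\dots,m\}$ be a polytope with rational data. We assume that it is *nondegenerate*, meaning that exactly $n$ inequalities are tight at each vertex. Write $w_j(x)=b_j-a_j\cdot x$ for the slacks. The objective is to maximize $c\cdot x$.

A *basis* is a set $H$ of $n$ indices with linearly independent normals. For $t\in H$, the *ray* $r_t$ is defined up to sign by $a_h\cdot r_t=0$ for $h\in H\setminus\{t\}$ and $|a_t\cdot r_t|=1$. In this notation, a phase of the algorithm of [BV10] is as follows.

**One phase of AFFINE**

INPUT: $P$, $c$ and a vertex $z$.

OUTPUT: The next vertex.

1. Let $H$ be the basis tight at $z$, with signs chosen so that $a_t\cdot r_t=-1$. Put $T=\{t\in H: c\cdot r_t\ge0\}$ and $S=H\setminus T$.
2. While $T\neq\emptyset$, make a *move*:
   - (a) For $t\in T$, take the ray $r_t$ of $H=S\cup T$, signed so that $c\cdot r_t\ge0$. Put $v_t=\ell_t r_t$, where $\ell_t=\max\{\ell: z+\ell r_t\in P\}$.
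   - (b) Let $v=\sum_{t\in T}\mu_tv_t$.
   - (c) Replace $z$ by $z+\lambda v$, with $\lambda$ as large as feasibility allows. Let $s$ be an inequality that blocks further motion.
   - (d) Remove from $T$ an index $t$ with $a_s\cdot r_t\ne0$, and add $s$ to $S$.
3. Return $z$.

The condition in (d) says that $S\cup T$ remains a basis. Inequalities in $S$ stay tight for the rest of the phase. CENTROID takes all weights $\mu_t$ equal. RANDOM draws $\mu$ uniformly from the standard simplex.

Several inequalities can become tight together, as happens on the unit cube, and then some $\ell_t$ may be zero in the next move. We treat this as a move of length zero in the direction $r_t$. In our hard instances no such move occurs before the answer is determined.

An *execution* is a run with any choices of $s$, of $t$, and of signs when $c\cdot r_t=0$. The *least-index execution* always picks the least available index, and takes $a_t\cdot r_t=-1$ when both signs are allowed.

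The following observation shows that CENTROID is the canonical deterministic rule.

**Lemma 1.** *Suppose a deterministic subroutine receives only the unordered set of nonzero vectors $\{v_t\}$, returns a nonzero nonnegative combination of them, and commutes with invertible linear maps. Then it returns the direction of CENTROID.*

*Proof.* The $v_t$ are linearly independent, so every permutation of them extends to an invertible linear map. This map fixes the input set, and hence the output. Thus all weights are equal. □

## 3 Preliminaries

A *deformed cube* is a polytope of the form

$$0\le x_i\le f_i(x_1,\dots,x_{i-1}),\qquad i=1,\dots,n,$$

where $f_i$ is affine and is positive on the polytope defined by the first $i-1$ pairs of inequalities. It is a recursively defined deformed product of intervals. It is nondegenerate, and exactly one inequality of each pair is tight at each vertex.

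A *straight-line program* starts from the constant 1 and repeatedly adds, subtracts or multiplies two earlier values. PosSLP asks whether the last value is positive. We will use a normal form in which all values are bounded.

A *product program* with $N\ge1$ gates consists of rational affine forms $\alpha_g,\beta_g$ in $Y_1,\dots,Y_{g-1}$, for $g=1,\dots,N$, and an affine form $\zeta$ in $Y_1,\dots,Y_N$. Its values $y=(y_1,\dots,y_N)$ are given by

$$p_g=\alpha_g(y),\qquad q_g=\beta_g(y),\qquad y_g=p_gq_g,$$

and its *result* is $\zeta(y)$. We call the program *tame* if the linear coefficients of each form have absolute values summing to at most 2, and

$$\tfrac12\le p_g\le2,\qquad \tfrac52\le q_g\le4,\qquad 0<|\zeta(y)|\le\tfrac12 .$$

In particular, $0<y_g\le8$.

**Lemma 2.** *A straight-line program for an integer $M$ can be converted in polynomial time into a tame product program, with linearly many gates, whose result is positive if and only if $M>0$.*

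*Proof.* Extend the program to compute $2M-1$, which is nonzero and is positive exactly when $M$ is. Represent each value as a fraction $a/d$ with $d>0$, starting with $(a,d)=(\frac14,\frac14)$. A product is represented by $(aa',dd')$, and a sum or difference by $(ad'\pm a'd,\ dd')$. By induction, all entries have absolute value at most $\frac14$.

To multiply two entries $\xi,\xi'$, use two gates:

$$y=(1+\xi)(3+\xi'),\qquad y'=(1-\xi)(3-\xi'),\qquad \xi\xi'=\tfrac12(y+y')-3 .$$

Every entry is then a constant, or an affine form in at most four earlier gate values with linear coefficients $\pm\frac12$. The factors lie in $[\frac34,\frac54]$ and $[\frac{11}4,\frac{13}4]$. Let $\zeta$ be the last numerator. □

## 4 Analysis

### 4.1 Deformed products

We begin with the hardness theorem.

**Theorem 1.** *Given a straight-line program for an integer $M$ and a rational $\eta\in(0,1)$, one can construct in polynomial time a deformed cube*

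$$0\le x_i\le 1+\sum_{j<i}f_{ij}x_j,\qquad \sum_{j<i}|f_{ij}|\le\eta,$$

*an objective $c>0$, and an index $k$ with the following property. Every execution of a phase of CENTROID from the origin ends at a vertex with $x_k\ge1-\eta$ if $M>0$, and with $x_k=0$ if $M\le0$. The dimension is linear in the length of the program.*

**Corollary 1.** *Computing the output of the least-index execution of a phase of CENTROID on a nondegenerate polytope is equivalent to PosSLP under polynomial-time Turing reductions. Even on deformed cubes, it is PosSLP-hard to find a point within $\ell_\infty$-distance $1/3$ of the output of some execution.*

The idea is that, on a box, CENTROID shrinks the slacks of all upper bounds by a common factor. Their ratios are therefore preserved and can store numbers. A slight tilt makes one ratio decrease steadily, like a timer. We will see that four timers with deadlines $0,p,q,p+q$ can shift the deadlines of later timers by a multiple of $pq$.

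**The construction.** Fix a tame product program. Let

$$R=50(N+1),\qquad 0<\varepsilon\le\frac1{100R}.$$

Gate $g$ has four *timers* $(g,1),\dots,(g,4)$, with signs $(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(1,-1,-1,1)$. Their *deadlines* are the affine forms

$$D_{g,1}=50g,\quad D_{g,2}=50g+\alpha_g,\quad D_{g,3}=50g+\beta_g,\quad D_{g,4}=50g+\alpha_g+\beta_g .$$

These satisfy

$$\sum_k\gamma_k=0,\qquad \sum_k\gamma_kD_{g,k}\equiv0. \tag{1}$$

Each timer $i$ has two coordinates, $u_i$ and $x_i$. There are also four *output coordinates* $u_0,x_A,x_B,x_C$, so $n=8N+4$. We call the $u$-coordinates *clocks*. Define the linear forms

$$X_i=x_i+\varepsilon u_i,\qquad e_g=\varepsilon\sum_k\gamma_kX_{g,k},\qquad e=(e_1,\dots,e_N),$$

$$X_A=x_A+\varepsilon u_0,\qquad X_B=x_B-\varepsilon u_0,\qquad X_C=x_C+\varepsilon\Big(\frac{u_0}2+\frac{x_A+x_B}{4R}\Big).$$

The polytope $Q$ requires every coordinate to be nonnegative, every clock to be at most 1, and

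$$X_i\le D_i(e)\ \text{ for each timer } i,\qquad X_A\le R,\qquad X_B\le R,\qquad X_C\le R+\zeta(e).$$

We call these last inequalities the *caps* of $i$, $A$, $B$ and $C$. The objective is

$$\sum_{\text{timers } i}(u_i+x_i)+\frac{8R}{\varepsilon}X_C-X_A .$$

Its coefficients on $u_0,x_A,x_B,x_C$ are $4R-\varepsilon$, $1$, $2$ and $8R/\varepsilon$, so $c>0$.

**Lemma 3.** *$Q$ is a deformed cube. In the upper bound on each coordinate, the constant term lies in $[1,2R]$, and the absolute values of the linear coefficients sum to at most $18\varepsilon$.*

*Proof.* Order the timers lexicographically, with $u_i$ before $x_i$, and put $u_0,x_A,x_B,x_C$ last. Each cap bounds its $x$-coordinate by an affine function of earlier coordinates. The absolute values of the linear coefficients sum to at most $\varepsilon+16\varepsilon(1+\varepsilon)\le18\varepsilon$.

We have $D_{g,k}(y)\in[50g,50g+6]$ and $|D_{g,k}(0)-D_{g,k}(y)|\le32$. Similarly, $|\zeta(0)|\le17$. Hence the constant term of every cap lies in $[18,R+17]$. If all earlier coordinates lie in $[0,2R]$, the linear part has absolute value at most $36\varepsilon R<1$. By induction, every upper bound lies in $(0,2R]$. □

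**Definition 1.** *A timer is* stopped *if its cap is in $S$, and* running *otherwise. A state $(z,S,T)$ is* regular, *with scale $\kappa>0$, time $\theta$ and memory $Y\in\mathbb R^N$, if the following hold.*

1. *$S$ consists of the caps of an initial segment of the timers.*
2. *$T$ consists of both nonnegativity inequalities of each running timer, one of those of each stopped timer, and those of the four output coordinates.*
3. *Every clock equals $1-\kappa$. For each running timer $i$, and for $i\in\{A,B,C\}$, the cap of $i$ has slack $\kappa\omega_i$, where*

$$\omega_i=D_i(Y)-\theta\ \text{ for a timer},\qquad \omega_A=R-\theta,\qquad \omega_B=R+\theta,\qquad \omega_C=R+\zeta(Y)-\theta .$$

Since $c>0$, the initial state at the origin is regular with $\kappa=1$, $\theta=0$ and $Y=0$.

**Lemma 4.** *Consider a regular state in which all the $\omega_i$ lie in $[\frac12,2R]$. Define $E\in\mathbb R^N$ by*

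$$E_g=\sum_{k:\ (g,k)\text{ running}}\gamma_k(\omega_{g,k}+\varepsilon).$$

*Replace $(\theta,Y)$ by $(\theta+\tau,\ Y+\tau E)$, and let $\tau$ increase from zero. Suppose that a single $\omega_i$ is the first to vanish. Then the next move of CENTROID is blocked by the cap of $i$ alone. If $i$ is the first running timer, the new state is regular with this time and memory, for every choice in step (d).*

*Proof.* We first find the vectors $v_t$.

A coordinate of a running timer, or an output coordinate, does not occur in any inequality of $S$. Its ray is therefore the positive coordinate direction. The distance to its own upper bound is at most $2R\kappa$. By Lemma 3, moving this far changes the slack of any other cap by at most $36\varepsilon R\kappa<\kappa/2$, and the caps in $S$ do not change. So the ray ends at its own upper bound. Its length is $\kappa$ for a clock and $\kappa\omega_i$ for $x_i$.

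For a stopped timer $i$, consider the direction $(\Delta u_i,\Delta x_i)=(1,-\varepsilon)$. It preserves all the forms $X$, and hence all cap slacks. It also preserves all coordinates outside the timer. It is therefore the direction of the timer's ray, whichever nonnegativity inequality remains in $T$. It is improving because $1-\varepsilon>0$. Along it, $x_i$ equals its upper bound and so stays positive. The ray thus ends at $u_i=1$.

Take $v=\sum_tv_t$. Along $\lambda v$, every clock increases by $\lambda\kappa$, and $X_i$ is constant for stopped timers. For running timers and for $A$ and $C$,

$$\Delta X_i=\lambda\kappa(\omega_i+\varepsilon).$$

For $C$ this uses $\omega_A+\omega_B=2R$. Likewise $\Delta X_B=\lambda\kappa(\omega_B-\varepsilon)$. It follows that $\Delta e=\lambda\kappa\varepsilon E$.

For $0\le\lambda<1$ put $\tau=\lambda\varepsilon/(1-\lambda)$, which ranges over $[0,\infty)$. Let $\bar D_i$ be the linear part of $D_i$. The new slack of a running timer is

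$$\kappa\big[(1-\lambda)\omega_i-\lambda\varepsilon+\lambda\varepsilon\bar D_i(E)\big]=(1-\lambda)\kappa\,\big[D_i(Y+\tau E)-(\theta+\tau)\big].$$

The same calculation applies to $A$ and $C$, and to $B$ with the sign of $\varepsilon$ reversed. So condition 3 holds along the move, with scale $(1-\lambda)\kappa$, time $\theta+\tau$ and memory $Y+\tau E$.

No clock reaches 1 while $\lambda<1$. No nonnegativity inequality blocks the move, since each coordinate either increases or equals its upper bound. Hence the move ends when the first $\omega_i$ vanishes.

Finally, let $i$ be the first running timer. Its cap involves only its own coordinates and the forms $X_j$ of stopped timers. Only the two rays of timer $i$ change its slack. Step (d) must remove one of these two, so conditions 1 and 2 are preserved. □

**Lemma 5.** *For $0\le g\le N$, after $4g$ moves of any execution the state is regular, and the stopped timers are those of gates $1,\dots,g$. Moreover, $0\le\theta\le50g+6$ and $Y=(y_1,\dots,y_g,0,\dots,0)$.*

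*Proof.* The claim holds for $g=0$. Assume it for $g-1$, and write $p=p_g$ and $q=q_g$. By (1), $E_h=0$ when all timers of gate $h$ are running. This is also true when all are stopped. So only $Y_g$ can change until the four timers of gate $g$ have stopped, and their deadlines stay fixed at

$$50g<50g+p<50g+q<50g+p+q .$$

Provided that no other cap intervenes, Lemma 4 gives the next four moves as follows.

| Move | $\omega$ of the running timers of gate $g$ | $E_g$ | $\tau$ | New $Y_g$ |
|---|---|---|---|---|
| 1 | all at least 44 | $0$ | $50g-\theta$ | $0$ |
| 2 | $p,\ q,\ p+q$ | $-\varepsilon$ | $p$ | $-\varepsilon p$ |
| 3 | $q-p,\ q$ | $p$ | $q-p$ | $p(q-p)-\varepsilon p$ |
| 4 | $p$ | $p+\varepsilon$ | $p$ | $pq$ |

It remains to check the hypotheses of that lemma. The entries in the second column are at least $\frac12$, by tameness. Throughout the four moves, $0\le\theta\le50g+6$, and $|Y_h-y_h|\le9$ for every $h$. Therefore

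$$50h-36\le D_{h,k}(Y)\le50h+42,\qquad |\zeta(Y)|\le19 .$$

So $\omega_i\ge8$ for all timers of later gates and for $A,B,C$, and none of their caps intervenes. The same bounds give $\omega_i\le2R$ for every $i$. □

*Proof. (of Theorem 1.)* Apply Lemma 2 and build $Q$ with $\varepsilon=\eta/(100R)$. By Lemma 5, after $4N$ moves all timers are stopped and $Y=y$. Lemma 4 applies once more, now with $E=0$. The quantity $\omega_A$ vanishes at time $R$, and $\omega_C$ vanishes at time $R+\zeta(y)$.

If $M>0$, then $\zeta(y)>0$ and the cap of $A$ enters $S$. It stays tight, so the final vertex has $x_A\ge R-\varepsilon$.

If $M\le0$, then $\zeta(y)<0$ and the cap of $C$ enters $S$ while $X_A<R$. We claim that $X_A$ never increases afterwards. On the face where all timers are stopped, (1) gives $e=0$. This face is therefore the direct product of $4N$ segments and a four-dimensional polytope in the output coordinates. Restricted to the face, each remaining inequality involves only one factor. Every later basis thus splits into bases of the factors, and each ray lies in a single factor.

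A ray in a segment does not change $X_A$. A ray $r_t$ in the output factor preserves $X_C$, since that cap is in $S$, and so $X_A(r_t)=-c\cdot r_t\le0$. This proves the claim. The cap of $A$ is not tight at the final vertex, and hence $x_A=0$ there.

Finally, divide each coordinate by the constant term of its upper bound, and transform $c$ accordingly. This maps executions to executions. By Lemma 3, the new coefficients satisfy $\sum_j|f_{ij}|\le36\varepsilon R\le\eta$. Let $x_k$ be the coordinate $x_A/R$. □

*Proof. (of Corollary 1.)* Both hardness claims follow from Theorem 1 with $\eta=1/4$. Conversely, the least-index execution uses polynomially many field operations and comparisons. As in [ABKM09], store each number as a pair of straight-line programs for a numerator and a denominator, and decide comparisons with a PosSLP oracle. This yields the final set $S$. Gaussian elimination then gives the vertex. □

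### 4.2 The size of the iterates

The next theorem needs no complexity assumption.

**Theorem 2.** *For every $n=8N+4$ with $N\ge1$, there are an $n$-dimensional deformed cube and an objective, with entries of $O(\log n)$ bits, such that the following holds. Every execution of CENTROID from the origin reaches, within $n/2$ moves, a point whose coordinates need $\Omega(2^{n/8})$ bits in total when written as fractions.*

*Proof.* Take $\alpha_1=1$, $\beta_1=4$, and

$$\alpha_{g+1}=1+\frac{Y_g-3}2,\qquad \beta_{g+1}=3-\frac{Y_g-3}2,\qquad \zeta=\frac{Y_N-3}2 .$$

The numbers $d_g=y_g-3$ satisfy $d_1=1$ and $d_{g+1}=d_g-d_g^2/4$. They lie in $(0,1]$, so the program is tame. By induction, $d_g$ has odd numerator and denominator $2^{2^g-2}$. Thus $\zeta(y)$ has denominator $2^{2^N-1}$.

Build $Q$ with $\varepsilon=1/(100R)$. Its entries have $O(\log n)$ bits and a common denominator $\Delta_0=O(n^2)$. By Lemma 5, the point $z$ reached after $4N$ moves satisfies

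$$\zeta(y)=\frac{w_C(z)-w_A(z)}{1-u_0},$$

where $w_A$ and $w_C$ are the slacks of the two caps. Let $\Delta$ be the product of the denominators of the coordinates of $z$. Multiplying the top and bottom of this fraction by $\Delta\Delta_0$ makes both integers, and $0<1-u_0\le1$. Hence $\Delta\Delta_0\ge2^{2^N-1}$, so $\log_2\Delta\ge2^N-O(\log n)$. □

### 4.3 Random weights

For $0\le\sigma\le1$, let RANDOM$(\sigma)$ use the weights

$$\mu_t=\frac{1-\sigma}{|T|}+\sigma\nu_t,$$

where $\nu$ is uniform in the standard simplex and is drawn afresh for each move. Thus $\sigma=0$ gives CENTROID and $\sigma=1$ gives RANDOM.

**Theorem 3.** *There is a randomized algorithm that takes a nondegenerate polytope, an objective, a vertex, and rationals $\sigma,\delta\in(0,1]$, all written in binary, and runs in time polynomial in the input length. Its output is within total variation distance $\delta$ of the output of the least-index execution of a phase of RANDOM$(\sigma)$.*

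By Cramer's rule, we can compute a number $K$ of polynomial length with the following properties.

- The input entries, the coordinates and slacks of points of $P$, and the entries of the rays of all bases are at most $K$ in absolute value.
- Every nonzero slack at a vertex is at least $1/K$.
- For every basis, every nonzero $|a_j\cdot r_t|$ lies in $[1/K,K]$.

**Definition 2.** *A state is* clean *if it is the initial state, or if its tight inequalities are exactly those of $S$. Its* margin *is its smallest positive slack.*

In a clean state, every inequality with $a_j\cdot r_t>0$ for some $t\in T$ has positive slack. If the margin is $\rho$, it follows that $\ell_t\ge\rho/K$ for all $t\in T$.

The bound in the next lemma is linear in $\rho$. This matters, because a quadratic bound would allow doubly exponentially small margins after $n$ moves.

**Lemma 6.** *Let $0<\xi<1$. From a clean state with margin $\rho$, a move of RANDOM$(\sigma)$ leads, with probability at least $1-3m^2\sqrt{n\xi}$, to a clean state with margin at least*

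$$\rho'=\frac{\xi\sigma}{2nK^2}\,\rho .$$

*Proof.* Let $z'=z+\lambda v$ be the new point and $s$ the blocking inequality. Then $w_s(z)>0$. Also $\lambda\ge1$, because $z+v$ is a convex combination of the feasible points $z+v_t$.

Suppose that $w_j(z')<\rho'$ for some $j\notin S\cup\{s\}$. Since $\rho'<1/K$, the face on which $S\cup\{s\}$ is tight has a vertex with $w_j=0$. The basis of that vertex has a ray $d$ with $a_j\cdot d=-1$ and $a_h\cdot d=0$ for $h\in S\cup\{s\}$. It is a combination of the current rays $r_t$, $t\in T$, with coefficients of absolute value $|a_t\cdot d|\le K$.

Consider the linear form

$$\varphi(x)=w_j(z)\,a_s\cdot x-w_s(z)\,a_j\cdot x .$$

We have $\varphi(d)=w_s(z)$, so $|\varphi(r_t)|\ge w_s(z)/(nK)$ for some $t\in T$. Therefore

$$\max_t|\varphi(v_t)|\ge\frac{w_s(z)\,\rho}{nK^2}. \tag{2}$$

On the other hand, $\lambda a_s\cdot v=w_s(z)$ and $\lambda a_j\cdot v=w_j(z)-w_j(z')$. Hence $\lambda\varphi(v)=w_s(z)w_j(z')$, and

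$$|\varphi(v)|\le w_s(z)\,\rho'. \tag{3}$$

Let $\bar\varphi$ be the mean of the $\varphi(v_t)$, and put $\psi_t=(1-\sigma)\bar\varphi+\sigma\varphi(v_t)$. Then $\varphi(v)=\sum_t\nu_t\psi_t$. The mean of the $\psi_t$ is also $\bar\varphi$, so $\sigma\max_t|\varphi(v_t)|\le2\max_t|\psi_t|$. Now (2) and (3) show that $\psi\neq0$ and

$$\Big|\sum_t\nu_t\psi_t\Big|\le\xi\max_t|\psi_t| . \tag{4}$$

For a fixed pair $(s,j)$, the vector $\psi$ does not depend on $\nu$. Write $\nu_t=G_t/\sum_hG_h$, where the $G_t$ are independent standard exponentials, and let $\Lambda=\sqrt{n/\xi}$. By Markov's inequality, $\Pr[\sum_hG_h>\Lambda]\le n/\Lambda$. Since each $G_t$ has density at most 1,

$$\Pr\Big[\big|\textstyle\sum_tG_t\psi_t\big|\le\xi\Lambda\max_t|\psi_t|\Big]\le2\xi\Lambda .$$

So (4) has probability at most $3\sqrt{n\xi}$. A union bound over the pairs $(s,j)$ completes the proof. □

*Proof. (of Theorem 3.)* Take $\xi=\delta^2/(9m^4n^3)$. The initial margin is at least $1/K$, and there are at most $n$ moves. By Lemma 6, with probability at least $1-\delta$, all states of the exact execution are clean and have margin at least

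$$\rho_*=\frac1K\Big(\frac{\xi\sigma}{2nK^2}\Big)^n .$$

Call this the good event. Note that $\log(1/\rho_*)$ is polynomial in the input length.

The signed rays depend only on $S$ and $T$, and the choice in step (d) depends only on these sets and $s$. They can be computed exactly. On the good event, the rest of a move consists of computing

$$\ell_t=\min_{j:\ a_j\cdot r_t>0}\frac{w_j(z)}{a_j\cdot r_t},\qquad v=\sum_t\mu_t\ell_tr_t,\qquad \chi_j=\frac{a_j\cdot v}{w_j(z)},$$

$$s=\arg\max_j\chi_j,\qquad z'=z+v/\chi_s .$$

Here $\chi_j$ is formed for $j\notin H$ in the first move, and for $j\notin S$ afterwards.

Some weight $\mu_t$ is at least $1/n$, and $\lambda\mu_t\ell_t=|w_t(z')-w_t(z)|\le K$. Thus $\chi_s=1/\lambda\ge\rho_*/(nK^2)$. For $j\neq s$,

$$\chi_s-\chi_j=\chi_s\,\frac{w_j(z')}{w_j(z)}\ge\frac{\rho_*^2}{nK^3}.$$

Hence there is a number $K'$ of polynomial length such that, on the good event, all intermediate values have absolute value at most $K'$, and all divisors and all gaps $\chi_s-\chi_j$ are at least $1/K'$.

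Now run this computation in fixed-point arithmetic with $B$ fractional bits. Generate $\nu$ as the spacings of $|T|-1$ independent uniform points of $[0,1]$, and read only $B$ bits of each point. This couples the simulation to the exact execution, with errors at most $2^{1-B}$ in $\nu$.

While errors stay below $1/(4K')$, each arithmetic operation or minimum multiplies the largest error by at most a fixed polynomial in $K'$ and adds at most $2^{-B}$. There are polynomially many operations. A polynomial $B$ therefore keeps all errors below $1/(4K')$, and the simulation chooses the same $s$ as the exact execution in every move. We compute the output vertex exactly from the final set $S$.

If the simulation ever meets a value of absolute value above $2K'$, a divisor below $1/(2K')$, or no valid choice in step (d), it stops and returns the starting vertex. This cannot happen on the good event, and it keeps the running time polynomial in all cases. The two outputs agree with probability at least $1-\delta$. □

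## 5 Discussion

The two versions of Algorithm AFFINE have the same guarantees in [BV10], but they behave differently when bits are counted. A polynomial-time method that reproduces the vertices of CENTROID, by rounding or in any other way, would decide PosSLP in polynomial time. Any polynomial number of phases of RANDOM can be sampled in polynomial time to exponentially small error, by applying Theorem 3 to each phase.

The linear programs in our reduction are easy. On a deformed cube, the sign of the last objective coefficient tells which bound on the last coordinate is tight, and substitution reduces the dimension by one. The difficulty lies in following the algorithm. Our results therefore do not exclude an efficient rounded variant of CENTROID that is allowed to visit different vertices. They also say nothing about the number of phases. The simulation in Theorem 3 is polynomial rather than strongly polynomial, since its precision depends on the input length.

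Lemma 1 covers deterministic subroutines that see only the rays. A subroutine may also use the gains $c\cdot v_t$ and remain affine-invariant, and it would be interesting to know which such rules have polynomial-time phases. We also do not know whether CENTROID produces exponentially long numbers on the Klee–Minty cube itself.
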